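# EXACT SIMULATION OF FOUR CLASSES OF STATIONARY GAUSSIAN PROCESSES IN LINEAR EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant embedding yields an exact realization of a stationary Gaussian process at $n$ grid points for the price of a Fourier transform of length at least $n$. This paper shows that, under the main conditions by which Dietrich and Newsam justified that method, $O(n)$ expected operations suffice. This order is optimal. The bound is proved in exact real arithmetic, with a constant depending on the covariance, for four classes: absolutely summable covariances with positive spectral density, in any dimension; all convex, decreasing, nonnegative covariance sequences; sequences whose spectral density is bounded away from zero and given as a difference of monotone functions; and Matérn covariances of any smoothness and dimension. Only the third class needs an initial computation, of cost $O(n\log n)$. For the fourth, on cubic grids, the constant is uniform over all correlation lengths of at least one mesh step. The construction corrects an approximate simulation by drawing a noisy matrix–vector product without computing the product.

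**Key words.** exact simulation, circulant embedding, random fields, Bernoulli factory, linear complexity

**AMS subject classifications.** 65C05, 65C10, 60G15, 60G60, 68Q25

## 1. Introduction

Monte Carlo studies in geostatistics consume many realizations of a Gaussian field on a large grid. The basic problem is to draw $Y\sim\mathcal N(0,R)$, where $R_{xy}=r(x-y)$ and $x,y$ range over a box $\Omega\subset\mathbb Z^d$ of $n$ points. Writing down $Y$ takes $n$ operations. We ask whether an exact method can come within a constant factor of this lower bound.

The standard exact method is the circulant embedding of Dietrich and Newsam [7] and Wood and Chan [22], which costs $O(n\log n)$ when an embedding of size $O(n)$ is nonnegative definite. In one dimension, [7] gives three basic sufficient conditions for this: finite support (Corollary 1 there), a positive spectral density of bounded variation (Corollary 2), and convexity (Theorem 2). Wood and Chan treat summable covariances with positive spectral density. The embedding sizes needed for Matérn fields on fine meshes were analyzed by Graham et al. [15] and Bachmayr et al. [1]. Recent algorithms lower the cost of an exact Fourier transform to $O(n(\log n)^{1-\delta})$ for a small $\delta>0$ (OpenAI [18]; Yao and Liu [23]), but this is still superlinear.

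Linear or nearly linear cost is also offered by hierarchical matrices (Feischl, Kuo, and Sloan [11]), wavelet compression (Harbrecht et al. [16]), and multigrid Monte Carlo (Kazashi, Müller, and Scheichl [17]). These methods approximate the required law, and their cost grows as the tolerance shrinks.

We show that exactness and linear expected cost can be had together. On the line, finite support is trivial, since the process is then a finite moving average. Theorems 1, 2, and 3 treat a fixed covariance that is, respectively, summable with positive spectral density, convex, or has a spectral density of bounded variation that is bounded away from zero. No rate of decay or scaling law is assumed, and the last two classes contain covariances that are not summable. Theorem 3 needs access to the spectral density and an initial computation of cost $O(n\log n)$; the other bounds include all preparation. Theorem 4 treats Matérn-type fields on cubic grids, uniformly in the length scale $l\ge1$. We know of no earlier published linear bound for any of these four classes.

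The method simulates a nearby covariance, holds back some white noise, and uses that noise to absorb the whole error. Several ingredients are known.

- Accepting a proposal when a Poisson sample is empty is the device of Beskos, Papaspiliopoulos, and Roberts [2].
- Dughmi et al. [10] sample exactly from exponential weights given only bounded unbiased estimates of the exponents. Chen et al. [3] use a related scheme for tilted Gaussian laws.
- Sampling a matrix power series by random walks goes back to von Neumann and Ulam (Forsythe and Leibler [12]). Binomial series are used for approximate Gaussian sampling by Cheng et al. [4].
- Summable long-range interactions have been handled by random selection in spin systems (Fukui and Todo [13]; Galves et al. [14]).

The difficulty in the Gaussian case is that the estimates are unbounded, and the obvious local bound on their mean is itself a full matrix–vector product. Lemmas 1 and 2 avoid any such bound.

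We count as one operation an exact real arithmetic operation, comparison, or elementary function, a uniform random number or index, an evaluation of $r$, or an operation on an array index of $O(\log n)$ bits. Circulant embedding is exact under the same idealization. Finitely many constants depending on $r$ may be built into an algorithm. The letter $C$ and the $O$-notation allow dependence on $r$ and $d$, but never on $n$. Our results concern orders of growth. The constants are large, and we make no claim about running times in practice.

Section 2 describes the correction. Section 3 applies it to summable covariances, section 4 to the two classes on the line, and section 5 to fine meshes. Section 6 discusses limits of the method and gives a lower bound for a class of linear algorithms. Two estimates needed in section 5 are proved in the Appendix.

## 2. Exact correction of an approximate simulation

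We say that a symmetric matrix $E$ has *weight* $w$ if $E=w(Q^+-Q^-)$, where $Q^+$ and $Q^-$ are symmetric with nonnegative entries and the following routine is available at bounded expected cost. Given $i$, it returns $(j,\pm)$ with probability $Q^\pm_{ij}$, and with the remaining probability it abstains.

A distribution on $N$ points can be sampled in $O(1)$ operations once an alias table has been built in $O(N)$ operations (Vose [21]). Hence weights add, provided that the routines have a common cost bound: choose a summand with probability proportional to its weight. A weight can always be increased by abstaining more often.

Suppose next that the entries of $E$ cost $O(1)$ each and that

$$|E_{ij}|\le wP(i,j),\tag{1}$$

where $P(i,\cdot)$ is a subprobability that can be sampled and evaluated at cost $O(1)$. Then $E$ has weight $w$: draw $j$, keep it with probability $|E_{ij}|/(wP(i,j))$, and attach the sign of $E_{ij}$. In particular, a tabulated bound $|E_{xy}|\le e(x-y)$ gives weight $\sum_z e(z)$.

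We begin with a single variable. Let $\pi$ be a distribution on $\mathbb R$ that can be sampled at bounded expected cost, with unknown mean $\mu$ and unknown finite second moment $\tau$. Suppose we are also handed independent *supplements* $\mathcal P_1,\mathcal P_2,\dots$, where $\mathcal P_k$ is a Poisson sample with intensity

$$2v^2\,\mathbf 1\{v^2>k\}\,\pi(dv).\tag{2}$$

If $\pi$ is supported on $[-1,1]$, the supplements are empty. In rounds $k=1,2,\dots$ proceed as follows.

(a) Draw $x\sim\mathcal N(0,2)$ and set $\lambda=x^2/2+2k$.

(b) Draw a Poisson$(\lambda)$ number of values from $\pi$, and add the values in $\mathcal P_k$.

(c) Mark each value $v$ independently with probability
$$\frac{(x/2-v)^2}{\lambda+2v^2\mathbf 1\{v^2>k\}}.$$

(d) If nothing is marked, return $x$. Otherwise start the next round.

**LEMMA 1.** *The output is exactly $\mathcal N(\mu,1)$. Apart from the handling of the supplements, the expected cost is at most $Ce^{2\tau}$.*

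*Proof.* The ratio in (c) is at most one because $(x/2-v)^2\le x^2/2+2v^2$. Given $x$, the marked values form a Poisson sample with intensity $(x/2-v)^2\pi(dv)$. Its total mass is $x^2/4-x\mu+\tau$. In every round, therefore, the density of proposing and accepting $x$ is

$$\frac{e^{-x^2/4}}{\sqrt{4\pi}}\,e^{-x^2/4+x\mu-\tau}=\alpha\,\frac{e^{-(x-\mu)^2/2}}{\sqrt{2\pi}},\qquad \alpha=2^{-1/2}e^{\mu^2/2-\tau}.$$

This proves the first claim. Round $k$ is reached with probability $(1-\alpha)^{k-1}$ and then costs $O(k)$ on average. The total is $O(\alpha^{-2})$, and $\alpha^{-2}\le2e^{2\tau}$. □

Drawing from $\pi$ is an inefficient way to find the rare large values in (2). When many variables are generated together, however, each large value can deliver itself to the variables that need it.

**LEMMA 2.** *If the $n\times n$ matrix $E$ has weight $\sigma^2/66$, then $\mathcal N(0,\sigma^2I+E)$ can be sampled exactly in $O(n)$ expected operations.*

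*Proof.* Take $\sigma=1$ and write $E=Q/66$ with $Q=Q^+-Q^-$. The absolute row sums of $Q$ are at most one, so we may define

$$A=\tfrac12(I+Q/2)^{1/2}=\sum_{t\ge0}2^{-t-1}\binom{1/2}{t}Q^t.$$

This matrix has weight one. Choose $t$ with probability $2^{-t-1}$, and abstain with probability $1-|\binom{1/2}{t}|$. Otherwise chain $t$ calls of the routine for $Q$, abstaining if any call does. Return the last index, with the product of the signs times the sign of the binomial coefficient. The two outcome matrices of a chain are $\frac12\{(Q^++Q^-)^t\pm Q^t\}$, so the resulting matrices $A^\pm$ are symmetric.

Draw $u\sim\mathcal N(0,I/8)$ and condition on it. Let $\pi_i$ be the law of the value $\pm u_j$ obtained by calling the routine for $A$ at $i$, an abstention giving the value $0$. Its mean is $(Au)_i$. Run steps (a)–(d) for all the $\pi_i$ together, one round at a time.

The supplements are produced as follows. In round $k$, every $j$ with $u_j^2>k$ calls the routine a Poisson$(2u_j^2)$ number of times. An outcome $(i,\pm)$ places $\pm u_j$ in the supplement of $i$. By the splitting property of Poisson samples, these supplements are independent over all $i$ and $k$. They have the intensities (2) because $A^\pm_{ji}=A^\pm_{ij}$.

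By Lemma 1, the output is $\mathcal N(Au,I)$ given $u$. Unconditionally it is centered Gaussian with covariance

$$I+A^2/8=\tfrac{33}{32}(I+Q/66),$$

and it remains only to rescale.

To bound the cost, keep lists of the unfinished $i$ and of the $j$ with $u_j^2>k$, and discard values sent to finished indices. An index $j$ sends values in fewer than $u_j^2$ rounds, at total expected cost $O(u_j^4)$. Also, Jensen's inequality gives

$$\mathbb E\,e^{2\tau_i}\le\mathbb E\int e^{2v^2}\pi_i(dv)\le\mathbb E\,e^{2u_1^2}=\sqrt2.$$

Both contributions therefore sum to $O(n)$ in expectation. □

Thus it suffices to simulate a covariance $R-\sigma^2I-E$ with $E$ of small weight, and then to add an independent vector from Lemma 2. The accuracy required of the approximation does not increase with $n$. One source of approximations is the following.

**LEMMA 3.** *Let $\Sigma\succeq\sigma^2I$ be $n\times n$, with entries that cost $O(1)$ each. Suppose that a bounded number of partitions of the indices into blocks of bounded size can be listed in $O(n)$ operations. Let $\theta_{ij}$ be the fraction of the partitions that separate $i$ from $j$. If $E=(\theta_{ij}\Sigma_{ij})$ has weight $\sigma^2/66$, then $\mathcal N(0,\Sigma)$ can be sampled exactly in $O(n)$ expected operations.*

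*Proof.* Let there be $T$ partitions. For each block of each partition, use a Cholesky factorization to draw an independent vector whose covariance is the corresponding principal submatrix of $\Sigma-\sigma^2I$. Extend these vectors by zero, add them, and divide by $\sqrt T$. The result has covariance $\Sigma-\sigma^2I-E$. Now apply Lemma 2. □

## 3. Summable covariances

The first application holds in any dimension.

**THEOREM 1.** *Let $r$ be a covariance on $\mathbb Z^d$ with $\sum_z|r(z)|<\infty$, and suppose that $f(\omega)=\sum_zr(z)e^{-2\pi i\omega\cdot z}$ is everywhere positive. Then an exact realization on any box of $n$ points can be generated in $O(n)$ expected operations, all preparation included.*

*Proof.* We have $R\succeq\sigma^2I$ with $\sigma^2=\min f>0$. Use the $b^d$ translates of the partition of $\mathbb Z^d$ into cubes of side $b$. Then $\theta_{xy}|R_{xy}|=e(x-y)$, where

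$$e(z)=|r(z)|\Big\{1-\prod_{i=1}^d(1-|z_i|/b)_+\Big\}.$$

By dominated convergence, some fixed $b$ gives $\sum_ze(z)\le\sigma^2/66$. Only the values of $e$ on $\Omega-\Omega$ are needed, and there are fewer than $2^dn$ of them. Lemma 3 applies. □

By Poisson summation, the theorem covers the exponential, Gaussian, and Whittle models at every fixed length scale, since these decay rapidly and have positive Fourier transforms. It also covers the spherical and power models of [7] for $d\le2$. Their transforms are marginals of a nonzero, nonnegative, radial analytic function on $\mathbb R^3$, and so are positive.

## 4. Covariances on the line that need not be summable

Let $\Omega=\{0,\dots,m\}$. We split the covariance by scale and simulate each scale on overlapping windows. For a width $B$ and $a\in\mathbb Z$, put $\chi_a(x)=\cos(\pi(x-aB)/2B)$ when $|x-aB|<B$, and $\chi_a(x)=0$ otherwise.

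If the $Z_a$ are independent processes with covariance $\rho$, then $\sum_a\chi_aZ_a$ has covariance $\gamma(x,y)\rho(x-y)$, where $\gamma(x,y)=\sum_a\chi_a(x)\chi_a(y)$. The vector $(\chi_a(x))_a$ moves on the unit sphere with speed $\pi/2B$. Hence

$$0\le1-\gamma(x,y)\le\min\{1,\,2(x-y)^2/B^2\},\qquad \gamma(x,y)=0\ \text{ if }|x-y|\ge2B.\tag{3}$$

In both proofs below, $J_0$ is a large integer fixed at the end. The constants in the weight bounds do not depend on it.

### 4.1. Convex sequences

We use Theorem 2 of [7], which states that a convex, decreasing, nonnegative vector has a nonnegative definite minimal circulant embedding. Such a process can therefore be simulated at $N$ points in $O(N\log 2N)$ operations. We apply this only on coarse grids.

**THEOREM 2.** *Let $r_0,r_1,\dots$ be a fixed convex, nonincreasing, nonnegative sequence. Then an exact realization on $\{0,\dots,m\}$ can be generated in $O(m)$ expected operations, all preparation included.*

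*Proof.* Put $w_k=r_{k-1}-2r_k+r_{k+1}\ge0$ for $k\ge1$. If all the $w_k$ vanish, then $r$ is constant and the result is trivial. Otherwise let $g=\gcd\{k:w_k>0\}$. The sequence $r$ is linear between consecutive multiples of $g$. Interleave $g$ independent processes with covariance $(r_{gk})_k$ to form a process $Z$. Then $g^{-1/2}\sum_{t=0}^{g-1}Z(x+t)$ has covariance $r$. We may therefore assume that $g=1$.

We may also assume that $m$ is a power of two exceeding $8^{J_0}$. After redefining $w_m=r_{m-1}-r_m$, we have

$$r_{|z|}=r_m+\sum_{k=1}^mw_k(k-|z|)_+\quad(|z|\le m),\qquad\sum_{k=1}^mkw_k\le r_0.\tag{4}$$

The constant term needs one normal variable. The terms with $k\le8^{J_0}$ have spectral density $\sum w_k\sin^2(\pi k\omega)/\sin^2(\pi\omega)$. Since $g=1$, finitely many of these terms already have no common zero. The density is thus at least $2\sigma^2$ for all large $J_0$, with $\sigma>0$ independent of $J_0$. We simulate this part, less $\sigma^2I$, by Theorem 1.

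For $j\ge J_0$ with $8^j<m$, let $\rho_j$ be the sum of the terms in (4) with $8^j<k\le8^{j+1}$. Set $s=2^j$ and $B=2^{5j}$. On the coarse grid $s\mathbb Z\cap[0,m]$, form $\sum_a\chi_aZ_a$ with $Z_a$ of covariance $\rho_j$, and let $W_j$ be its linear interpolant.

The sequence $(\rho_j(ks))_{k\ge0}$ is convex, nonincreasing, and nonnegative. A window holds at most $2^{4j+1}$ coarse points, and each point lies in at most two windows. Circulant embedding therefore gives all the coarse values in $O(jm2^{-j})$ operations. The grids are nested, so $\sum_jW_j$ can be accumulated from the coarsest grid to the finest. The total cost is $O(m)$.

It remains to estimate $E_j(x,y)=\rho_j(z)-\operatorname{Cov}(W_j(x),W_j(y))$, where $z=x-y$. The covariance here is the mean of $\gamma(u,v)\rho_j(u-v)$, where $u$ and $v$ are independent unbiased roundings of $x$ and $y$ to the coarse grid. Thus $u-v=z+\Delta$ with $\mathbb E\Delta=0$ and $|\Delta|\le2s$. Writing $\delta^2$ for the central second difference, we have

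$$\big|\rho_j(z+\Delta)-\rho_j(z)-\Delta\{\rho_j(z+1)-\rho_j(z)\}\big|\le2s\sum_{|t|\le2s}|\delta^2\rho_j(z+t)|.$$

Together with (3), this gives

$$|E_j(x,y)|\le2s\sum_{|t|\le2s}|\delta^2\rho_j(z+t)|+2r_0\Big(\frac{8^{j+1}}B\Big)^2\mathbf 1\{|z|\le8^{j+1}+2s\}.\tag{5}$$

By (4), $\sum_z|\delta^2\rho_j(z)|\le4r_08^{-j}$. The right side of (5) therefore sums over $z$ to at most $C2^{-j}$. Both it and $\rho_j$ can be tabulated by running sums in $O(8^j)$ operations, which is $O(m)$ over all $j$. Each entry of $E_j$ then costs $O(1)$.

So $\sum_jE_j$ has weight $C2^{-J_0}$. Fix $J_0$ so that this is at most $\sigma^2/66$, and add an independent $\mathcal N(0,\sigma^2I+\sum_jE_j)$ vector from Lemma 2. □

### 4.2. Spectral densities of bounded variation

A function of period one and bounded variation can be written $f=F^+-F^-$, where the $F^\pm$ are nondecreasing and $F^\pm(\omega+1)=F^\pm(\omega)+V$. Such a density may have a dense set of jumps, so coarse grids alone no longer help. We instead simulate its sharpest features by the spectral method of Shinozuka and Jan [19], and use Lemma 1 to avoid evaluating most of the resulting sums.

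**THEOREM 3.** *Let $r(z)=\int_0^1f(\omega)\cos(2\pi z\omega)\,d\omega$, where $f=F^+-F^-$ is as above, $\inf f>0$, and $F^\pm$ can be evaluated at unit cost. After one computation of cost $O(m\log m)$, each independent exact realization on $\{0,\dots,m\}$ costs $O(m)$ expected operations.*

*Proof.* Let $f\ge3\sigma^2$. We first approximate $f$ from below. Let $I_{jk}=[(k-1)2^{-j},(k+1)2^{-j}]$, and let $\mu_{jk}$ be the increment of $F^++F^-$ over this interval. Over a period, $\sum_k\mu_{jk}=4V$. Put

$$a_{jk}=\max\big\{3\sigma^2,\ F^+((k-1)2^{-j})-F^-((k+1)2^{-j})\big\}.$$

Then $0\le f-a_{jk}\le\mu_{jk}$ on $I_{jk}$, and shrinking the interval can only increase $a_{jk}$.

Let $f_j$ be the periodic piecewise linear function with $f_j(k2^{-j})=a_{jk}$. Each $I_{jk}$ lies inside the intervals of level $j-1$ that belong to the one or two nearest nodes. The node values $c_{jk}$ of $f_j-f_{j-1}$ therefore satisfy

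$$c_{jk}\ge0,\qquad\sum_kc_{jk}\le8V.$$

We also have $\int_0^1|f-f_j|\le4V2^{-j}$. Write $f_j-f_{j-1}=g_j+h_j$, where the piecewise linear function $g_j$ keeps the node values $c_{jk}\le j^{-4}$ and $h_j$ keeps the others. With $J=J_0+\lceil\log_2m\rceil$,

$$f=f_{J_0}+\sum_{J_0<j\le J}(g_j+h_j)+(f-f_J).$$

A piecewise linear function with node values $c_k$ at level $j$ has cosine coefficients

$$2^{-j}\operatorname{sinc}^2(2^{-j}z)\sum_kc_k\cos(2\pi kz2^{-j}),\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.\tag{6}$$

Since $\sum_{i\in\mathbb Z}\operatorname{sinc}^2(t+i)=1$, the Cauchy–Schwarz inequality and Parseval's identity bound their absolute sum by $(\sum_kc_k^2)^{1/2}$. Thus Theorem 1 applies to the covariance of $f_{J_0}-2\sigma^2$, and the covariance matrix of $g_j$ has weight $Cj^{-2}$. The matrix of $f-f_J$ has entries $O(2^{-J})$, and hence weight $C2^{-J_0}$.

Now let $\rho_j$ be the covariance of $h_j$. Set $B=j^22^j$ and $L=4B$, and define

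$$W_j=\sum_a\chi_aZ_{ja},\qquad Z_{ja}(x)=\sum_{k=0}^{L-1}\sqrt{\frac{h_j(k/L)}L}\Big(\xi_{jak}\cos\frac{2\pi kx}L+\xi'_{jak}\sin\frac{2\pi kx}L\Big),$$

with independent standard normal coefficients. The covariance of $Z_{ja}$ is $\sum_t\rho_j(z+tL)$. By (6), $z^2\rho_j(z)$ has period $2^j$, which divides $L$. This covariance therefore equals $\rho_j(z)/\operatorname{sinc}^2(z/L)$ for $|z|<L$. By (3) and (6), the error $E_j(x,y)=\rho_j(z)-\operatorname{Cov}(W_j(x),W_j(y))$ satisfies

$$|E_j(x,y)|\le C|\rho_j(z)|\min\{1,z^2/B^2\}\le C2^j\min\{z^{-2},B^{-2}\}.$$

So $E_j$ has weight $Cj^{-2}$.

Let $E$ be the sum of all the $E_j$ and of the matrices of the $g_j$ and $f-f_J$. Its weight is at most $C/J_0$, so Lemma 2 supplies $\mathcal N(0,\sigma^2I+E)$ when $J_0$ is large. At level $j$ the tables require $O(1)$ FFTs of length $2^j$ and $O(m)$ further operations. This is the initial cost $O(m\log m)$.

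It remains to generate $\sum_jW_j$ plus independent white noise of variance $\sigma^2$. Since $h_j$ has at most $Cj^4$ nonzero node values, $Z_{ja}$ has at most $Cj^6$ nonzero terms. Drawing the coefficients for all windows that meet $\Omega$ costs $C\sum_{j\le J}j^6(1+m2^{-j})=O(m)$.

Let $M_{ja}$ be the sum of the absolute values of the trigonometric coefficients of $Z_{ja}$. Then $|Z_{ja}|\le M_{ja}$ and $\mathbb EM_{ja}\le Cj^62^{-j/2}$. If $M_{ja}>2^{-j/4}$, evaluate $\chi_aZ_{ja}$ at every site of $\Omega$ in its window. By Markov's inequality, the expected cost of doing so is at most $Cm\sum_jj^{12}2^{-j/4}=O(m)$.

Let $W_j'$ be the rest of $W_j$, so that $|W'_j|\le2\cdot2^{-j/4}$, and put $W'_j=0$ for $j>J$. At a site $x$, choose $j>J_0$ with probability $p_j$ proportional to $2^{-j/4}$, and evaluate

$$v=W'_j(x)/(\sigma p_j).$$

This has bounded expected cost. Its mean is $\sum_jW'_j(x)/\sigma$, and $|v|\le C2^{-J_0/4}/\sigma\le1$ when $J_0$ is large. Apply Lemma 1 independently at each site, with empty supplements, and multiply by $\sigma$. This yields $\sum_jW'_j$ plus the required noise at expected cost $O(m)$.

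The three independent vectors now constructed have covariances that add up to $R$. □

## 5. Standard models on fine meshes

For a model $r(z/l)$, the constant in Theorem 1 depends on the length scale $l$. We now remove this dependence for an important class. In this section and the Appendix, $|\cdot|$ is the maximum norm on $\mathbb R^d$, and constants do not depend on $l$.

Let $r$ be a continuous covariance on $\mathbb R^d$ with Fourier transform $\tilde r$. Assume that, for some $\nu>0$ and some integer $p>d+2\nu$, it is of class $C^p$ away from the origin and

$$\begin{gathered}C^{-1}\le(1+|\omega|)^{d+2\nu}\,\tilde r(\omega)\le C,\qquad|r(x)|\le C(1+|x|)^{-d-1},\\ |\partial^\beta r(x)|\le C|x|^{2\nu-p}\quad\text{for all derivatives of order }p.\end{gathered}\tag{7}$$

The Matérn covariance

$$r(x)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}e^{-\|x\|_2^2/4t}\,dt$$

satisfies (7). It decays exponentially, and its transform is a multiple of $(1+4\pi^2\|\omega\|_2^2)^{-\nu-d/2}$. Its derivatives of order $p$ are bounded by

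$$C\int_0^\infty t^{\nu-1-p/2}e^{-\|x\|_2^2/8t}\,dt=C'\|x\|_2^{2\nu-p}.$$

Conditions (7) survive invertible linear changes of variable. They therefore include the exponential ($\nu=1/2$) and Whittle ($\nu=1$) models with any fixed geometric anisotropy.

**THEOREM 4.** *Under (7) there is a constant $C$ such that, for all $m\ge1$ and $l\ge1$, an exact realization with covariance $r((x-y)/l)$ on $\{0,\dots,m\}^d$ can be generated in at most $Cm^d$ expected operations, all preparation included.*

*Proof.* After rescaling, let $Y$ be the field on $\mathbb Z^d$ with covariance $r_l(z)=l^{2\nu}r(z/l)$. Define $J$ by $2^J\le\min(l,m)<2^{J+1}$.

We pass to an interpolating wavelet basis (Donoho [9]). There is a function $\phi\in C^p(\mathbb R^d)$, supported in a cube $[-a,a]^d$ with $a$ an integer, such that

$$\phi(k)=\delta_{0k}\ \ (k\in\mathbb Z^d),\qquad\phi(x)=\sum_k\phi(k/2)\phi(2x-k),\qquad\sum_kq(k)\phi(x-k)=q(x)\tag{8}$$

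for every polynomial $q$ of degree less than $p$. One may take a tensor product of Deslauriers–Dubuc functions of sufficiently high order (Deslauriers and Dubuc [6]; Daubechies [5, Chapters 6 and 7]).

Let $G_j=2^j\mathbb Z^d$. The *level* $j(x)$ of $x\in\mathbb Z^d$ is the largest $j\le J$ with $x\in G_j$. Put $D_xY=Y(x)$ if $j(x)=J$, and

$$D_xY=Y(x)-\sum_{u\in G_{j+1}}\phi\big(2^{-j-1}(x-u)\big)Y(u)\qquad\text{if }j(x)=j<J.\tag{9}$$

Thus $D_x$ involves only the points $x+2^{j(x)}t$ with $t\in U=\{-2a,\dots,2a\}^d$.

Let $\Omega_j$ consist of the points of $G_j$ within distance $2a2^j$ of $[0,m]^d$. It has $O((m/2^j)^d)$ points. Let $\mathcal I=\{x:x\in\Omega_{j(x)}\}$. For $x\in\Omega_j$, the sum in (9) uses only points of $\Omega_{j+1}$. Hence $Y$ can be recovered on $\Omega_J,\dots,\Omega_0$ in turn, at total cost $O(m^d)$, from the variables

$$Z_x=2^{-\nu j(x)}D_xY,\qquad x\in\mathcal I.$$

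It suffices to sample $Z$. The entries of its covariance matrix $\Sigma$ cost $O(1)$ each.

For $x,y\in\mathcal I$, let $j^+$ and $j^-$ be the larger and the smaller of their levels, and put $k=j^+-j^-$. For $t\in U$, define $z_t\in\mathbb Z^d$ by

$$y-x=2^{j^+}t+2^{j^-}z_t.\tag{10}$$

Let $\epsilon=\min(1,p-d-2\nu)$. The Appendix proves that $\Sigma\succeq\sigma^2I$ with $\sigma>0$ independent of $l$ and $m$. It also proves that

$$|\Sigma_{xy}|\le C2^{-\nu k}\sum_{t\in U}(1+|z_t|)^{-d-\epsilon},\tag{11}$$

except possibly when $l>m$ and both levels equal $J$.

We next choose the partitions for Lemma 3. Fix an integer $b$. There is one partition for each $h\in\{0,\dots,b-1\}$ and $h'\in\{0,\dots,b-1\}^d$. First divide the levels into runs, cutting between $i$ and $i+1$ whenever $i\equiv h\pmod b$. Then divide the points of a run with top level $i$ among the cubes $2^i(h'+bz+[0,b)^d)$, $z\in\mathbb Z^d$.

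If $l>m$, we leave the run containing level $J$ undivided. It has at most $C2^{bd}$ points, because $m<2^{J+1}$ in that case. All blocks then have size bounded in terms of $b$, and they can be listed in $O(m^d)$ operations. The pairs excepted from (11) are never separated.

The levels of $x$ and $y$ are separated for at most a fraction $k/b$ of the values of $h$. If they share a run, the cubes separate them for at most a fraction $d(1+2^{-j^+}|x-y|)/b$ of the values of $h'$. By (10), for every $t\in U$,

$$\theta_{xy}\le\min\{1,\ C(1+k)(1+|z_t|)/b\}\le\{C(1+k)(1+|z_t|)/b\}^{\epsilon/2}.$$

It follows that, with $C$ independent of $b$,

$$\theta_{xy}|\Sigma_{xy}|\le Cb^{-\epsilon/2}\,2^{-\nu k/2}\sum_{t\in U}(1+|z_t|)^{-d-\epsilon/2}.\tag{12}$$

This bound has the form (1). Given $x$, draw independently

- an integer $i\in[-J,J]$, with probability proportional to $2^{-\nu|i|/2}$;
- a uniform $t\in U$;
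- a vector $z\in\mathbb Z^d$ with $|z|\le(1+6a)m$, with probability proportional to $(1+|z|)^{-d-\epsilon/2}$.

This range of $z$ contains every $z_t$ that occurs. Form $y$ from (10) with the levels $j(x)$ and $j(x)+i$. Abstain unless $y\in\mathcal I$ and $j(y)=j(x)+i$.

The tables cost $O(m^d)$, and their normalizing sums are bounded independently of $l$ and $m$. The probability of proposing a given $y$ is an explicit sum over $t\in U$. By (12), the matrix $(\theta_{xy}\Sigma_{xy})$ has weight $Cb^{-\epsilon/2}$. Fix $b$ so that this is at most $\sigma^2/66$, and apply Lemma 3. □

## 6. Discussion

Dietrich and Newsam describe the cost of their method as minimal. For a fixed covariance in any of the four classes above, the minimal expected cost of a realization is in fact of order $n$.

Our algorithm is not a linear map of normal variables. The following consequence of known results shows that a fixed number of sparse linear steps could not replace it, even for a model covered by Theorem 1. The argument is that of Valiant [20].

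**PROPOSITION.** *Let $R_{xy}=e^{-(x-y)^2/l^2}$ for $0\le x,y\le m$, and fix $q$. Suppose that $R=AA^T$ with $A=A_1\cdots A_q$, the factors having any compatible sizes. Then their total number of nonzero entries, divided by $m$, tends to infinity with $m$.*

*Proof.* Every minor of $R$ is a positive multiple of a generalized Vandermonde determinant $\det(e^{2x_iy_j/l^2})$, and so is nonzero. Form the layered graph of the nonzero entries of the $2q$ factors of $AA^T$. By the Cauchy–Binet formula, any set of inputs is joined to any equally large set of outputs by vertex-disjoint paths. The graph is thus a superconcentrator of depth $2q$. Dolev et al. [8] proved that superconcentrators of any fixed depth have a superlinear number of edges. □

The summability used in the correction step is also unavoidable in a limited sense. Suppose that a procedure returns $\mathcal N(\sum_ja_ju_j,1)$ for every $u\in[-1,1]^n$. Until it reads $u_j$, it behaves identically at $u=0$ and at the $j$th unit vector. At $u=0$ it must therefore read $u_j$ with probability at least the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(a_j,1)$. Its expected number of reads is then at least a constant times $\sum_j\min(1,|a_j|)$.

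The cost of an FFT does not depend on the covariance, whereas our constants do. We have not shown that one constant serves all convex vectors, nor that the Gaussian model can be treated uniformly in $l$. Both questions remain open here, as does that of linear cost in the worst case rather than in expectation.

## Appendix

We prove the two estimates on $\Sigma$ used in section 5. Put $s=\nu+d/2$. Since $2^J\le l$, (7) gives

$$C^{-1}(2^{-J}+|\omega|)^{-2s}\le\tilde r_l(\omega)\le C|\omega|^{-2s}.\tag{A1}$$

*The lower bound.* Let $\psi_y(x)=\phi(2^{-j(y)}(x-y))$. Then $D_x\psi_y=\delta_{xy}$. Indeed, if $j(y)>j(x)$, the first two identities in (8) show that interpolation from $G_{j(x)+1}$ reproduces $\psi_y$. If $j(y)\le j(x)$, the claim follows because $\psi_y$ vanishes on $G_{j(y)}\setminus\{y\}$.

Given a real vector $c$ indexed by $\mathcal I$, put

$$\Lambda=\sum_xc_x2^{-\nu j(x)}D_x,\qquad g=\sum_yc_y2^{\nu j(y)}\psi_y.$$

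Then $\Lambda g=\|c\|_2^2$ and $c^T\Sigma c=\int|\tilde\Lambda|^2\tilde r_l$, where $\Lambda$ is regarded as a finite signed measure. Define

$$\|g\|_{(t)}^2=\int(2^{-J}+|\omega|)^{2t}|\tilde g(\omega)|^2\,d\omega.$$

Fourier inversion, the Cauchy–Schwarz inequality, and (A1) give

$$\|c\|_2^4\le C\,(c^T\Sigma c)\,\|g\|_{(s)}^2.\tag{A2}$$

Let $g_j$ and $c_j$ be the parts of $g$ and $c$ at level $j$. The supports at one level have bounded overlap, and $2^{-J}\le2^{-j}$. Hence

$$\|g_j\|_{(t)}\le C2^{j(s-t)}\|c_j\|_2$$

for $t=0$ and $t=p$. By Hölder's inequality the same holds for $t=2s<p$. For $j\le j'$ it follows that

$$|\langle g_j,g_{j'}\rangle_{(s)}|\le\|g_j\|_{(0)}\|g_{j'}\|_{(2s)}\le C2^{-s(j'-j)}\|c_j\|_2\|c_{j'}\|_2.$$

Summing gives $\|g\|_{(s)}^2\le C\|c\|_2^2$. With (A2), this yields $\Sigma\succeq\sigma^2I$.

*The decay bound.* Let $y$ have level $j$. We claim that, for every $u\in\mathbb Z^d$,

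$$|\operatorname{Cov}(Y(u),D_yY)|\le C2^{2\nu j}(1+2^{-j}|u-y|)^{-d-\epsilon},\tag{A3}$$

provided that $j<J$ or $l\le m$.

Suppose first that $j<J$. Then $D_y$ annihilates polynomials of degree less than $p$, so $|\tilde D_y(\omega)|\le C\min(1,|2^j\omega|^p)$. Integrating against the upper bound in (A1) gives $C2^{2\nu j}$, which proves (A3) for $|u-y|\le4a2^j$.

For more distant $u$, expand $r_l(u-\cdot)$ about $y$ by Taylor's theorem. The derivative bound in (7) holds for $r_l$ with the same constant. The covariance is therefore at most $C2^{jp}|u-y|^{2\nu-p}$, which again gives (A3).

If $j=J$ and $l\le m$, then $2^J\le l<2^{J+1}$, and (A3) follows from the decay of $r$ in (7).

Finally, suppose that $j(x)\ge j(y)$. Apply (A3) at the points $u=x+2^{j(x)}t$ used by $D_x$, and multiply by $2^{-\nu(j(x)+j(y))}$. This gives (11). The other ordering of the levels follows because $U=-U$. □
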